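# THE OVERLOAD–UNDERLOAD TRADE-OFF OF GROUP-LIMITED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In group-limited routing, every token takes $K$ experts from at most $M$ of $N$ groups. The HYPERSPACE router attains the value of a linear programme (LP) while each group misses its target load by at most $2K-2$ in either direction. If only one direction is controlled, $K-1$ suffices. We determine what it costs to approach this smaller bound, for shapes with $2\le M<\min\{N,K\}$ and at least $K$ experts per group. Cap the overload at $K-1+s$, where $1\le s<K$, and put $\lambda=\ln(K/s)$. When $\ln N=o(\lambda)$, the least underload that can be guaranteed together with the LP value is
$$(1+o(1))\,K(N-1)\big(1-e^{-\lambda/(N-1)}\big).$$
If also $N/\ln K\to\infty$, lowering the overload from $2K-2$ to $K$ therefore raises the underload to $(1+o(1))K\ln K$. The lower bound comes from a chain of tokens that displace one another. The same chain shows that a common allowance for both directions must exceed $5(K-M)/4$. The upper bound comes from a new rounding algorithm, which works for every matroid. Its randomised form preserves marginals, keeps the overload below $K$, and gives the underload an exponential tail bound that cannot be improved. For very large $N$ our bounds on the worst underload do not match, and the best common allowance remains open.

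## 1 INTRODUCTION

A mixture-of-experts layer with group-limited routing restricts each token to a few groups of experts. Anonymous (2026) balances these groups on every batch by solving an LP and rounding its solution. The resulting router, HYPERSPACE, scores at least the LP value $U$ and keeps every load within $2K-2$ of its target. That paper also constructs batches that need an allowance of $K-M$.

The allowance has two parts. The *overload* decides how large a group's buffer must be, and the *underload* decides how idle a group can become. Either part alone can be held to $K-1$ (Király et al., 2012; Bérczi et al., 2019). For small $M$ this nearly meets the lower bound, so one might expect a better rounding to give about $K$ in both directions.

We show that no such rounding exists, and that the obstruction is larger than any constant factor (Theorem 4.1). In our batches, the score forces one token onto a route that has very small weight in the LP. This route fills a group, so a second token must leave that group, which displaces a third, and so on. Every displaced token also withdraws assignments from one common group. The LP weights grow geometrically along the chain. With overload $K$, there is room for about $\ln K$ withdrawals of size $\Theta(K)$.

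We then show that these chains are asymptotically the worst case, provided that $N$ is not too large. Iterative relaxation normally forgets a group once its overload is safe. Our *ceiling rounding* instead keeps the group's load within $K$ of the total load still available to it. A potential that is linear in every round then bounds the underload (Theorems 4.2 and 4.3).

We make three contributions. The routing lower bounds assume $2\le M<\min\{N,K\}$ and at least $K$ experts per group.

(i) We find the asymptotically exact trade-off between overload and underload when $\ln N=o(\lambda)$. For fixed $M$ and large $K/s$, we find it up to a constant factor whenever $N$ is polynomial in $K/s$ (Theorem 4.4).

(ii) We raise the lower bound on a common allowance from $K-M$ to $\lfloor5(K-M)/4\rfloor+1$. At the shape of DeepSeek-V3, the bound goes from 4 to 6, and an overload of 4 forces an underload of 28 on some batch of 64 tokens.

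(iii) For matroid bases and any number of load constraints, we give a best possible tail bound for the underload of a marginal-preserving rounding with overload below $K$ (Theorem 4.2).

## 2 SETTING AND RELATED WORK

### 2.1 Group-Limited Routing

**Routes and the LP.** We use the model of Anonymous (2026). A *shape* $(N,L,M,K)$ has $N$ groups of $L$ experts, and the *deployed shape* is $(8,32,4,8)$. Each of $B$ tokens gives every expert a real score. A legal route consists of $K$ experts in at most $M$ groups, and its score is the sum of their scores. Its *pattern* $o\in\mathbb Z_{\ge0}^N$ records the number of experts in each group. Let $v_t(o)$ be the best score of token $t$ with pattern $o$.

A routing picks one legal route per token, and its load vector $Q$ is the sum of their patterns. Group $g$ has a target interval $[\ell_g,h_g]$ with integer ends that contains $\tau=BK/N$. The benchmark is
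$$U=\max_{w\ge0}\Big\{\sum_{t,o}w_{to}v_t(o):\ \sum_ow_{to}=1\ \ \forall t,\quad \ell\le\sum_{t,o}w_{to}\,o\le h\Big\}.\tag{1}$$

**Two allowances.** A pair $(\alpha,\beta)$ of nonnegative integers is *achievable* at a shape if, for every batch and all target intervals, some routing scores at least $U$ and satisfies
$$\ell_g-\beta\le Q_g\le h_g+\alpha\qquad\text{for all }g.$$
Let $\beta^*(\alpha)$ be the least such $\beta$, or $\infty$ if there is none. The guarantee of HYPERSPACE is $\beta^*(2K-2)\le2K-2$.

**Matroid instances.** Our upper bounds hold in a wider setting. A *matroid instance* consists of:

- a matroid of rank $r$ with base polytope $P$, and a vector $v$ of element values;
- a nonnegative integer matrix $A$ with $N$ rows, one column per element, and column sums at most $K$;
- integer vectors $\ell,h$ and a point $w\in P$ with $\ell\le Aw\le h$.

We put $Q(x)=Ax$ and $U=v^\top w$, and we identify bases with their indicator vectors. Let $F$ be the smallest face of $P$ containing $w$, and let $n\ge1$ be an integer with $\dim F\le n$.

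A basic optimum $w$ of (1) gives such an instance. The elements are the pairs $(t,o)$ with $w_{to}>0$, the column of $(t,o)$ is $o$, and a basis takes one pair per token. We may take $n=N-1$: since $w$ is basic, $A$ is injective on the directions of $F$, and it maps them to vectors with coordinate sum zero. A basis yields a routing with the same loads and value.

### 2.2 Related Work

Three lines of work are closest to ours.

(i) **Iterative relaxation.** Additive rounding guarantees go back to Beck & Fiala (1981), and to Shmoys & Tardos (1993) for assignments with costs. For matroids, Király et al. (2012) obtain violation $2K-1$ on two sides or $K-1$ on one. The one-sided result uses the counting method of Bansal et al. (2009), as does our Lemma A.2. Bérczi et al. (2019) allow integer multiplicities, Bérczi et al. (2026) give a two-sided bound for real weights, and Anonymous (2026) obtains $2K-2$ for routing. The one-sided theorems do not control the other side. The recent Komlós bound (Guo et al., 2026) gains from columns of small Euclidean norm, whereas the patterns in our examples have norm of order $K$ when $M$ is small.

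(ii) **Rounding with concentration.** Bansal (2019) combines iterative rounding with tail bounds. That method needs slack in the counting argument, and its tails depend on the variance of the row. Theorem 4.2 needs no slack and has no variance term, but it covers only the rows of $A$. Our potential is a finite-horizon form of a classical fact: an increasing process whose expected future growth is bounded has exponential tails (Garsia, 1973). Its linear form resembles the martingales of Azéma & Yor (1979).

(iii) **Preserving the objective.** Linhares & Swamy (2018), Swamy et al. (2025) and Blauth & Zenklusen (2026) optimise under relaxed constraints to pay for a later rounding loss. Step 1 of our algorithm uses this idea. Rohwedder et al. (2025) observe that preserving cost can force an option of exponentially small LP weight. Our chain starts from such an option, and it borrows anchor groups and filler tokens from Anonymous (2026, Proposition 4.4).

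## 3 CEILING ROUNDING

**Inputs.** The algorithm takes a matroid instance, an integer $\alpha\ge K$ and a parameter $\rho>0$. With $s=\alpha-K+1$, we require
$$\varepsilon:=N\rho^n\le s/\alpha,\qquad\text{and we put}\quad z=n-(n+1)\rho.\tag{2}$$

**Procedure.** *Step 1: reserve.* Let $w^+$ maximise $v^\top x$ over the points $x\in F$ with $Q(x)\le h+\alpha\mathbf 1$. Put
$$x^0=(1-\varepsilon)w+\varepsilon w^+,\qquad y=Q(x^0),\qquad G=v^\top w^+-U\ge0.$$
The normalised score is $\phi(x)=(v^\top x-U)/G$ if $G>0$, and $\phi\equiv1$ if $G=0$.

*Step 2: ceilings.* For a set $S$ of surviving elements, the *ceiling* of group $g$ is $C_g(S)=\sum_{e\in S}A_{ge}$. Let $R(S)$ be the set of points $x\in F$ that vanish outside $S$ and satisfy, for every $g$,
$$\begin{cases}Q_g(x)=y_g&\text{if }C_g(S)\ge y_g+K,\\ Q_g(x)\ge C_g(S)-K&\text{otherwise.}\end{cases}\tag{3}$$

*Step 3: subsidies.* Put $c_g(S)=\min\{C_g(S),y_g+K\}$ and $D_g(S)=z+(c_g(S)-y_g)/K$. For integers $j\ge0$, define
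$$f_j(D)=\begin{cases}1&\text{if }D\le0,\\(1-D/j)^j&\text{if }0<D<j,\\0&\text{otherwise.}\end{cases}$$
Each assignment to group $g$ earns a subsidy proportional to $f_j(D_g(S))$, where $j$ is the number of rounds left. A low ceiling gives a high subsidy.

> **Algorithm 1** Ceiling rounding
>
> Compute $y$ and $\phi$, and set $S=\operatorname{supp}w$.
>
> **While** $j=|S|-r$ is positive:
>
> 1. Find a vertex $x$ of $R(S)$ that maximises $\phi(x)+\frac1{\rho K}\sum_gf_j(D_g(S))\,Q_g(x)$.
> 2. Remove from $S$ one element $e$ with $x_e=0$.
>
> **Return** the basis $S$.

**Design choices.** Classical relaxation imposes nothing in the second case of (3). The added inequality does not obstruct progress. When it is tight, the load lies exactly $K$ below the ceiling, which is all that the counting argument needs.

**Complexity.** The algorithm solves at most $n+1$ LPs over the base polytope, each with at most $N$ load constraints. It runs in polynomial time for rational data and an independence oracle. For routing, each LP has at most $2(N-1)$ variables that are not already fixed.

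## 4 THEORY

Call a shape *admissible* if $2\le M<\min\{N,K\}$ and $L\ge K$. The deployed shape is admissible. Every result in this section also holds with overload and underload exchanged. The proofs are in Appendix A.

**Theorem 4.1 (Small overload forces large underload).** *Fix an admissible shape and an integer $\alpha\ge K-M$. Put $k=K-M+1$ and $\sigma=\alpha+1-k$.*

*(a) Let $n,a,m$ be integers with $1\le n\le N-1$, $1\le a\le k$ and $\sigma\sum_{j=1}^{n-1}(k/a)^j<m\le k$. Then*
$$\beta^*(\alpha)\ge(n-1)(\alpha+1-a)+k-m.\tag{4}$$
*A batch that witnesses this exists for every $B\ge N^2$ divisible by $N$, with $\ell_g=h_g=\tau$ for all $g$.*

*(b) $\beta^*(K-M)\ge(N-1)(K-M)$.*

*(c) If $\sigma\ge1$, then $\beta^*(\alpha)\ge nk\big(1-(n\sigma/k)^{1/n}\big)$ for every integer $n$ with $1\le n\le N-1$.*

*(d) The pair $(\alpha,\alpha)$ is not achievable for $\alpha=\lfloor5(K-M)/4\rfloor$.*

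*For matroid instances with $N\ge3$ and $K\ge2$, the bounds of (a)–(d) hold with $M$ replaced by 1, already for partition matroids.*

By (d), a common allowance of $K-1$ is impossible once $K\ge5M-4$. For matroids with multiplicities, (b) shows that upper violation $K-1$ can force lower violation $(N-1)(K-1)$ at the LP value. No bound in terms of $K$ alone is then possible. Large underloads can still be made rare, and the next theorem says exactly how rare. We write $t^+=\max\{t,0\}$.

**Theorem 4.2 (The optimal tail bound).** *(a) Every matroid instance has a random basis $X$ with $\mathbb EX=w$ such that, for all $g$, we always have $Q_g(X)<Q_g(w)+K$, and*
$$\mathbb E\Big(\frac{Q_g(w)-Q_g(X)}K-z\Big)^+\le\Big(\frac{n-z}{n+1}\Big)^{n+1}\le e^{-1-z}\qquad\text{for all }z\in[-1,n].\tag{5}$$

*(b) Let $n,K\ge1$, $\rho\in\{1/K,2/K,\dots,1\}$ and $z=n-(n+1)\rho$. On some instance with $n+1$ rows, every random basis with mean $w$ and $Q(X)<Q(w)+K\mathbf 1$ has a row for which the expectation in (5) is at least $\big(\frac{n-z}{n+1}\big)^{n+1}$.*

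Part (a) preserves the score only in expectation, and the outcomes that reach $U$ may be exactly those with a large underload. The reserve in Step 1 removes this possibility, at the cost of $s$ more assignments of overload.

**Theorem 4.3 (Rounding guarantee).** *Let $\alpha\ge K$ be an integer, and let $\rho>0$ satisfy (2). On every matroid instance, Algorithm 1 returns a basis of value at least $U$ with*
$$\ell_g-nK(1-\rho+N\rho^n)\le Q_g\le h_g+\alpha\qquad\text{for all }g.\tag{6}$$
*In particular, at every shape with $N\ge2$,*
$$\beta^*(\alpha)\le K+K\min\big\{N-1,\ \ln\big(N\max\{N,\alpha/s\}\big)\big\}.\tag{7}$$

Both Theorem 4.1(c) and (6) have the leading form $nK(1-\rho)$, with $\rho^n$ equal to $s/K$ up to factors polynomial in $N$. This gives the main result.

**Theorem 4.4 (The trade-off).** *Consider admissible shapes and integers $1\le s<K$. Put $\alpha=K-1+s$ and $\lambda=\ln(K/s)$.*

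*(a) Along every sequence with $\ln N=o(\lambda)$,*
$$\beta^*(\alpha)=(1+o(1))\,K(N-1)\big(1-e^{-\lambda/(N-1)}\big).$$

*(b) Fix $\kappa>0$. If $\lambda$ is sufficiently large, $M\le\sqrt{K/s}$ and $N\le(K/s)^\kappa$, then $\beta^*(\alpha)=\Theta(K\min\{N,\lambda\})$, with constants that depend only on $\kappa$.*

For $N=o(\lambda)$, the formula in (a) is asymptotic to $(N-1)K$: one group pays for the overload of all the others. For $\lambda=o(N)$, it is asymptotic to $K\ln(K/s)$. For example, $M=2$ and $N=\lceil\ln^2K\rceil$ give $\beta^*(K)=(1+o(1))K\ln K$.

For very large $N$, an asymmetric form of the classical count improves on (7). This is a routine variant of Király et al. (2012), and we record it to delimit the remaining gap.

**Proposition 4.5 (Any number of groups).** *For every integer $\alpha=K-1+s\ge K$, every matroid instance has a basis of value at least $U$ with overload at most $\alpha$ and underload at most $K+\lfloor K^2/s\rfloor$.*

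## 5 EXAMPLES

Table 1 evaluates the bounds at two shapes.

Table 1: **Bounds on $\beta^*(\alpha)$**, from (4) and (6), with the parameters that give them.

| Shape $(N,L,M,K)$ | $\alpha$ | Lower bound | $(n,a,m)$ | Upper bound | $\rho$ |
|---|---|---|---|---|---|
| $(8,32,4,8)$ | 4 | 28 | $(7,1,1)$ | – | – |
| $(8,32,4,8)$ | 5 | 6 | $(2,2,3)$ | – | – |
| $(8,32,4,8)$ | 8 | – | – | 31 | $1/2$ |
| $(10,1025,2,1025)$ | 1025 | 4115 | $(9,512,1021)$ | 6154 | $1/3$ |

Anonymous (2026) never observes an overload above 4 on recorded traffic, and 4 is also that paper's lower bound at the deployed shape. The first two rows show that 4 is not a valid common allowance in the worst case. Both can be realised with $B=\tau=64$. On the first batch, every routing that reaches $U$ with at most 68 assignments per group has loads $(36,68,\dots,68)$. On the second, every routing that reaches $U$ has a load of at least 70 or a load of at most 58.

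## 6 CONCLUSION

At admissible shapes with $M=o(K)$, the allowance $2K-2$ cannot be lowered below $(5/4-o(1))K$ in both directions. Lowering it to $K$ in one direction has a cost in the other, which Theorem 4.4 determines asymptotically for $N=K^{o(1)}$.

Our lower bounds concern the LP value $U$. They do not apply to the weaker benchmark of the best exactly balanced routing, or to matrices with only $0/1$ entries. Two gaps remain. For fixed $M$, the best common allowance lies between about $5K/4$ and $2K$. For fixed $M$ and unrestricted $N$, the worst underload at overload $K$ lies between $(1-o(1))K\ln K$ and $K^2+K$.

## A THEORY: SETTING AND PROOFS

### A.1 Faces, Progress and the Potential

For $x\in P$, let $F(x)$ be the smallest face containing $x$, and let $d(x)$ be its dimension. Let $J(x)=\{e:0<x_e<1\}$. We use the standard uncrossing fact for base polytopes (see Király et al., 2012): the indicator vectors of the sets whose rank constraints are tight at $x$ are spanned by those of a chain of such sets.

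**Lemma A.1 (Face dimension).** *Both $\sum_{e\in J(x)}x_e$ and $\sum_{e\in J(x)}(1-x_e)$ are at most $d(x)$.*

*Proof.* We may assume that the chain runs from the empty set to the ground set. Its successive differences partition $J(x)$ into nonempty parts $J_i$, each with an integer sum $x(J_i)$. The directions of $F(x)$ are the vectors supported on $J(x)$ that sum to zero on every part. Hence $d(x)=\sum_i(|J_i|-1)$. The integer $x(J_i)$ lies strictly between $0$ and $|J_i|$. Thus both $x(J_i)$ and $|J_i|-x(J_i)$ are at most $|J_i|-1$. Sum over $i$. □

In particular, $S_0=\operatorname{supp}w$ satisfies $|S_0|-r\le n$. For the rest of this subsection, $x^0$ is any point of $F$, $y=Q(x^0)$, and $R(S)$ is defined by (3).

**Lemma A.2 (Progress).** *(i) $x^0\in R(S_0)$. If $x\in R(S)$ and $x_e=0$, then $x\in R(S\setminus\{e\})$.*

*(ii) If $|S|>r$, every vertex of $R(S)$ has a zero coordinate in $S$.*

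*(iii) If $|S|=r$ and $x\in R(S)$, then $x$ is the basis $S$, and $Q_g(x)=c_g(S)<y_g+K$ for all $g$.*

*Proof.* (i) The load $y_g$ satisfies (3) in either case, which gives the first claim. Removing $e$ can only lower a ceiling. A group in the first case has load $y_g$ and therefore remains feasible. A group in the second case stays in that case, and its inequality becomes weaker.

(ii) Suppose that a vertex $x$ has support $S$. Then $x$ is fractional, so $d=d(x)\ge1$. Let $I$ be the set of groups whose constraint in (3) is tight. Since $x$ is a vertex, the rows in $I$ have rank $d$ on the directions of $F(x)$. In particular, $|I|\ge d$. Every $g\in I$ has $C_g(S)-Q_g(x)\ge K$. By Lemma A.1,
$$Kd\le K|I|\le\sum_{e\in J(x)}(1-x_e)\sum_{g\in I}A_{ge}\le K\sum_{e\in J(x)}(1-x_e)\le Kd.$$
All these inequalities are equalities. Thus $|I|=d$, and $\sum_{g\in I}A_{ge}=K$ for every $e\in J(x)$. Directions of $F(x)$ are supported on $J(x)$ and have coordinate sum zero, so the sum of the $d$ rows in $I$ vanishes on them. Their rank is then below $d$, a contradiction.

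(iii) The $r$ coordinates in $S$ are at most 1 and sum to $r$, so all equal 1. Hence $Q_g(x)=C_g(S)$, which rules out the first case of (3). □

Define $\psi_j(u,D)=uf_j(D)+(-D)^+$.

**Lemma A.3 (Lowering a ceiling).** *If $j\ge1$ and $0\le\eta\le u\le1$, then $\psi_{j-1}(u-\eta,D-\eta)\le\psi_j(u,D)$ for all real $D$.*

*Proof.* If $D\le0$, both sides equal $u-D$.

If $0<D\le\eta$, the left side is $u-D\le u(1-D)$. Bernoulli's inequality gives $1-D\le f_j(D)$.

If $D>\eta$, the left side is $(u-\eta)f_{j-1}(D-\eta)$. It is zero unless $j\ge2$ and $D-\eta<j-1$. In that case $D<j$, and
$$(u-\eta)f_{j-1}(D-\eta)\le u(1-\eta)\Big(1-\frac{D-\eta}{j-1}\Big)^{j-1}\le u\Big(1-\frac Dj\Big)^j.$$
The last step is the AM–GM inequality for $j$ nonnegative factors with sum $j-D$. □

Fix $z\in[-1,n]$. For $x\in R(S)$, put
$$u_g(S,x)=\frac{c_g(S)-Q_g(x)}K,\qquad V_g(S,x)=\psi_{|S|-r}\big(u_g(S,x),D_g(S)\big).$$
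In the first case of (3), $u_g=1$. In the second, $c_g=C_g$ and $C_g-K\le Q_g\le C_g$. Thus $0\le u_g\le1$ in both cases.

**Lemma A.4 (The potential).** *(i) For fixed $S$, $V_g(S,x)$ is affine in $x$.*

*(ii) If $x\in R(S)$, $e\in S$ and $x_e=0$, then $V_g(S\setminus\{e\},x)\le V_g(S,x)$.*

*(iii) $V_g(S_0,x^0)\le\big(\frac{n-z}{n+1}\big)^{n+1}$.*

*(iv) If $|S|=r$ and $x\in R(S)$, then $V_g(S,x)=\big((y_g-Q_g(x))/K-z\big)^+$.*

*Proof.* Part (i) holds because $D_g$ depends only on $S$.

For (ii), removing $e$ lowers $c_g$ by some amount $\eta K\ge0$, and so lowers both $u_g$ and $D_g$ by $\eta$. The new $u_g$ is nonnegative by Lemma A.2(i). Hence Lemma A.3 applies.

For (iii), put $u=u_g(S_0,x^0)$ and $j=|S_0|-r\le n$. Then $D_g(S_0)=u+z$. Apply Lemma A.3 once with $\eta=1-u$, and then repeatedly with $\eta=0$:
$$\psi_j(u,u+z)\le\psi_{j+1}(1,1+z)\le\psi_{n+1}(1,1+z)=\Big(\frac{n-z}{n+1}\Big)^{n+1}.$$

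For (iv), Lemma A.2(iii) gives $c_g(S)=Q_g(x)$. Thus $u_g=0$ and $V_g=(-D_g)^+$. □

**Exchanging the two sides.** The map $x\mapsto\mathbf 1-x$ takes $P$ to the base polytope of the dual matroid. It preserves face dimensions and negates changes in load. With values $-v$ and intervals $[A\mathbf 1-h,A\mathbf 1-\ell]$, it turns each statement about matroid instances into its mirror image. The mirror image of the routing lower bound is treated in Appendix A.2.

### A.2 Proof of Theorem 4.1

Number the groups $0,\dots,N-1$, with unit vectors $\mathbf e_0,\dots,\mathbf e_{N-1}$. Let $\beta$ be the right side of (4). A *chain* has links $i=1,\dots,n$. Link $i$ chooses between a *forward* and a *backward* vector,
$$o_i^+=k\mathbf e_i,\qquad o_i^-=a\mathbf e_{i-1}+(k-a)\mathbf e_0.$$
Note that $o_1^-=k\mathbf e_0$.

**Lemma A.5 (The chain).** *Under the numerical assumptions of Theorem 4.1(a), there are weights $p_i\in(0,1]$ for which $q=\sum_i\big(p_io_i^++(1-p_i)o_i^-\big)$ is integral and the following holds. Every choice that takes $o_1^+$ and has total load at most $q+\alpha\mathbf 1$ takes all the forward vectors. Its load on group 0 is $q_0-\beta$.*

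*Proof.* Given $p_1$, define the other weights by
$$ap_{i+1}=kp_i+\sigma.\tag{8}$$
Then $kp_n=(k/a)^{n-1}kp_1+\sigma\sum_{j=1}^{n-1}(k/a)^j$. By the assumption on $m$, some $p_1>0$ gives $kp_n=m$. The weights are nondecreasing and $p_n\le1$, so they all lie in $(0,1]$.

For $1\le i<n$, (8) gives $q_i=kp_i+a(1-p_{i+1})=a-\sigma$. Also $q_n=m$, and $q_g=0$ for $g>n$. The coordinates sum to $nk$, so
$$q_0=nk-(n-1)(a-\sigma)-m=\beta.$$
Thus $q$ is integral.

Suppose that link $i$ goes forward and link $i+1$ goes backward. Group $i$ then has load $k+a=q_i+\alpha+1$, which is too large. By induction from link 1, all links go forward. Group 0 then has load $0=q_0-\beta$. □

For matroid instances, take $k=K$, the partition matroid with one part per link, the point $w$ given by the $p_i$, and $\ell=h=q$. Give $o_1^+$ value 1 and every other element value 0. Since $U=p_1>0$, a basis of value at least $U$ contains $o_1^+$. Lemma A.5 then proves (4) with $M$ replaced by 1. For routing, we must realise the chain by expert scores and make the targets equal.

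*Proof of (a).* *Step 1: one token per link.* Choose a set $H_i$ of $M-1$ anchor groups that avoids groups $i-1$ and $i$, and that contains group 0 if $i\ge2$. This is possible because $2\le M\le N-1$. Put $a_1=k$, and $a_i=a$ for $i\ge2$. Token $i$ has these scores:

- One expert in each anchor group scores $k^2+2$.
- A *forward block* of $k$ experts in group $i$ scores $a_i$ per expert.
- A *backward block* of $a_i$ experts in group $i-1$ scores $k$ per expert.
- If $i\ge2$, the remaining experts of group 0 score 0.
- Every other expert scores $-1$.

Finally, add 1 to the score of one expert in the forward block of token 1.

A route scores at most the sum of all positive scores in the groups it uses. Exactly $M+1$ groups contain positive scores. Each anchor group contributes $k^2+2$, and each block contributes at most $k^2+1$. No route can therefore beat all the anchors together with a block of largest total. A route attains this bound exactly when it takes all those experts and no expert of negative score.

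The anchors and the forward block make $M-1+k=K$ experts. The anchors and the backward block leave $k-a_i$ places, which must be filled by experts of score 0 in group 0. For $i\ge2$, both blocks total $ak$. The best routes of token $i$ therefore have exactly the two patterns
$$\mathbf 1_{H_i}+o_i^+\qquad\text{and}\qquad\mathbf 1_{H_i}+o_i^-.$$
For token 1, the first of these is the only best pattern, and the second scores exactly 1 less.

*Step 2: equal targets.* Put $\bar q=q+\sum_i\mathbf 1_{H_i}$. This is a nonnegative integer vector with sum $nK$. Since $\tau\ge NK$ is an integer, each $\tau-\bar q_g$ is an integer of size at least $K$.

Write a word that consists of $\tau-\bar q_0$ copies of the letter 0, then $\tau-\bar q_1$ copies of the letter 1, and so on. Its length is $(B-n)K$. Divide it into $B-n$ consecutive pieces of length $K$. Each piece contains at most two distinct letters, so its letter counts form a legal pattern, as $M\ge2$ and $L\ge K$. For each piece, add a filler token that scores 1 on one route with this pattern and 0 on all other experts. That route is the filler's unique best route.

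*Step 3: the score forces the chain.* Let $W$ be the sum of the best scores of all $B$ tokens. Give the chain tokens the weights of Lemma A.5, and give each filler its best pattern. This puts load $\tau$ on every group and has value $W-(1-p_1)$. Hence $U>W-1$.

All scores are integers, so a routing that reaches $U$ gives every token a best route. Its deviation from $\tau\mathbf 1$ therefore equals the deviation from $q$ of a choice in the chain that takes $o_1^+$. If its overload is at most $\alpha$, Lemma A.5 gives $Q_0=\tau-\beta$.

*The mirror image.* Put the extra point on the backward block of token 1, and give each forward vector weight $1-p_i$. The mean load of the chain becomes $q'=\sum_i(o_i^++o_i^-)-q$, which is again integral and nonnegative. The deviation of any choice from $q'$ is minus the deviation of the opposite choice from $q$. Steps 2 and 3 then apply with the two sides exchanged. □

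*Proof of (b).* Here $\sigma=0$. Take $n=N-1$ and $a=m=1$ in (a). □

*Proof of (c).* Put $\rho=(n\sigma/k)^{1/n}$. The claim is trivial if $\rho>1$. Otherwise take $a=\lceil k\rho\rceil$ and $m=\lfloor k\rho\rfloor$. Since $k\rho/n\ge k\rho^n/n=\sigma\ge1$,
$$\sigma\sum_{j=1}^{n-1}(k/a)^j\le\sigma(n-1)\rho^{1-n}=k\rho-\frac{k\rho}n\le k\rho-1<m.$$
So (a) applies. Both $\alpha+1-a=k+\sigma-a$ and $k-m$ are at least $k(1-\rho)$. Hence (4) is at least $nk(1-\rho)$. □

*Proof of (d).* Here $k\ge2$ and $\sigma=\lfloor(k-1)/4\rfloor$. Take $n=2$, $a=\lfloor k/2\rfloor$ and $m=k-a$. Then
$$4\sigma k\le k^2-k<k^2-1\le4am,$$
so $\sigma k/a<m$. Now (4) gives $\beta^*(\alpha)\ge\alpha+1$. □

### A.3 Proof of Theorem 4.2

*Proof of (a).* Start with $x=x^0=w$ and $S=S_0$. While $|S|>r$, write $x$ as a convex combination of vertices of $R(S)$, and replace it by one of them, drawn with those weights. Then remove from $S$ an element on which $x$ vanishes.

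By Lemma A.2, the process is well defined and ends at a basis $X$ with $Q_g(X)<Q_g(w)+K$ for all $g$. Each draw preserves the conditional mean of $x$, so $\mathbb EX=w$.

The process does not depend on $z$. For every $z\in[-1,n]$, Lemma A.4(i) shows that each draw preserves the conditional mean of $V_g$. By Lemma A.4(ii), no removal increases $V_g$. Parts (iii) and (iv) of that lemma now give the first inequality of (5). The second follows from $1-t\le e^{-t}$ with $t=(1+z)/(n+1)$. □

*Proof of (b).* Use the partition matroid of Appendix A.2 with $k=K$, $\alpha=K-1$ and $a=m=\rho K$. Then $\sigma=0$. Equation (8) gives $p_i=\rho^{n+1-i}$, and (4) gives $\beta=nK(1-\rho)$.

A random basis with mean $w$ contains $o_1^+$ with probability $\rho^n$. Its overload is an integer below $K$. On this event, Lemma A.5 therefore gives group 0 an underload of $\beta$. The expectation in (5) for $g=0$ is at least
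$$\rho^n\big(n(1-\rho)-z\big)=\rho^{n+1}=\Big(\frac{n-z}{n+1}\Big)^{n+1}.\qquad\square$$

### A.4 Proof of Theorem 4.3

Since $s\le\alpha$, condition (2) gives $\varepsilon\le1$ and $\rho\le1$. Thus $x^0\in F$ and $z\in[-1,n]$. By Lemma A.2, the algorithm returns a basis $X\in F$.

*Step 1: overload.* We have $y_g\le h_g+\varepsilon\alpha\le h_g+s$. Lemma A.2(iii) gives $Q_g(X)<h_g+s+K=h_g+\alpha+1$. By integrality, $Q_g(X)\le h_g+\alpha$. In particular, $X$ is feasible for the LP that defines $w^+$, so $\phi(X)\le1$.

*Step 2: a monotone quantity.* Put
$$\Psi(S,x)=\phi(x)-\frac1\rho\sum_gV_g(S,x).$$
We have $\phi(x^0)\ge\varepsilon$, and Lemma A.4(iii) gives $V_g(S_0,x^0)\le\rho^{n+1}$. Hence $\Psi(S_0,x^0)\ge\varepsilon-N\rho^n=0$.

For fixed $S$, $\Psi$ differs from the objective of Algorithm 1 by a constant. The previous point lies in $R(S)$, so the optimisation step does not decrease $\Psi$. By Lemma A.4(ii), neither does the removal. At the end, Lemma A.4(iv) gives
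$$\sum_g\Big(\frac{y_g-Q_g(X)}K-z\Big)^+\le\rho\,\phi(X)\le\rho.\tag{9}$$

*Step 3: score.* By (9), $\phi(X)\ge0$. If $G>0$, this says that $v^\top X\ge U$. If $G=0$, then $w$ is optimal for the LP that defines $w^+$. The load constraints of that LP are slack at $w$, and $w$ lies in the relative interior of $F$. Hence $v^\top x$ is constant on $F$, and $v^\top X=U$.

*Step 4: underload.* By (9),
$$y_g-Q_g(X)\le K(z+\rho)=nK(1-\rho).$$
Moreover,
$$Q_g(w)-Q_g(w^+)\le\sum_{e\in S_0}A_{ge}(1-w_e^+)\le K(|S_0|-r)\le nK.$$
Thus $y_g\ge\ell_g-\varepsilon nK$, and (6) follows.

For (7), take $n=N-1$ and choose $\rho$ so that $\varepsilon=1/\max\{N,\alpha/s\}$. Then $n\varepsilon\le1$, and $n(1-\rho)$ is at most both $n$ and $-n\ln\rho=\ln(N/\varepsilon)$. □

### A.5 Proof of Theorem 4.4

Put $\Phi_n(t)=n(1-e^{-t/n})$. This function is increasing and concave, and $\Phi_n(0)=0$. Hence, for $c,t>0$,
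$$\min\{1,c\}\le\frac{\Phi_n(ct)}{\Phi_n(t)}\le\max\{1,c\},\qquad\Phi_n(t)\ge(1-e^{-1})\min\{n,t\}.\tag{10}$$
We have $\sigma=s+M-1\le sM$. Theorem 4.1(c) therefore gives
$$\beta^*(\alpha)\ge k\,\Phi_n\Big(\ln\frac k{nsM}\Big)\qquad\text{for }1\le n\le N-1.\tag{11}$$

*Proof of (a).* Since $N\ge3$, the assumption implies $\lambda\to\infty$. It also gives $M<N=K^{o(1)}$, so $k=(1-o(1))K$. Take $n=N-1$. The argument of $\Phi_n$ in (11) is $(1-o(1))\lambda$. By (10), $\beta^*(\alpha)\ge(1-o(1))K\Phi_n(\lambda)$.

For the upper bound, apply (6) with $N\rho^n=s/\alpha$:
$$\beta^*(\alpha)\le K\,\Phi_n\big(\ln(N\alpha/s)\big)+nKs/\alpha.$$
Since $K\le\alpha<2K$, the argument of $\Phi_n$ is $(1+o(1))\lambda$. The last term is at most $KNe^{-\lambda}=o(K)$. By (10), the sum is at most $(1+o(1))K\Phi_n(\lambda)$. □

*Proof of (b).* The upper bound follows from (7). For the lower bound, take $n=\min\{N-1,\lceil\lambda\rceil\}$ in (11). For large $\lambda$ we have $k\ge K/2$, and the argument of $\Phi_n$ is at least $\lambda/2-\ln(2n)\ge\lambda/3$. The second part of (10) gives $\beta^*(\alpha)=\Omega(K\min\{N,\lambda\})$. □

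### A.6 Proof of Proposition 4.5

Put $\beta=K+\lfloor K^2/s\rfloor$. Then $s(\beta+1-K)>K^2$, which is equivalent to
$$\frac K{\alpha+1}+\frac K{\beta+1}<1.$$
Start with $x=w$, and let $I$ contain all the groups. In each round, replace $x$ by a vertex of largest value in
$$\{x'\in F(x):Q_g(x')=Q_g(w)\text{ for all }g\in I\}.$$
Stop if the new $x$ is integral. Otherwise $|I|\ge d(x)\ge1$. Put
$$b_g^+=\sum_{e\in J(x)}A_{ge}(1-x_e),\qquad b_g^-=\sum_{e\in J(x)}A_{ge}x_e.$$
Lemma A.1 gives
$$\sum_g\Big(\frac{b_g^+}{\alpha+1}+\frac{b_g^-}{\beta+1}\Big)<d(x)\le|I|.$$
Some $g\in I$ therefore has $b_g^+<\alpha+1$ and $b_g^-<\beta+1$. Remove it from $I$.

All later points lie in $F(x)$, so the final load of $g$ lies in $[Q_g(w)-b_g^-,\,Q_g(w)+b_g^+]$. This load is an integer, and hence it lies in $[\ell_g-\beta,h_g+\alpha]$. Groups that remain in $I$ keep their original loads. The value never decreases, and the process stops after at most $N$ removals. □
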